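\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\SAPE}{\mathrm{SAPE}}
\newcommand{\PAPE}{\mathrm{PAPE}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\sumi}{\sum_{i=1}^n}
\newcommand{\suma}{\sum_{a=1}^m}

\title{\bf Sequentially Balanced Policy Evaluation and Learning:\\
Beyond the Imputation Rate for Right Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment policy can be evaluated from right censored data by imputing the
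censored times and applying balancing weights. Leete et al.\ (2019) bound the
error by $O_p(r_n+n^{-1/2})$, where $r_n$ is the rate at which the conditional
survival function is estimated. We improve on $r_n$ by a power of $n$, with no
model for censoring or treatment. Suppose that the inverse propensities and the
censoring hazard are bounded, and that some regression method, possibly a black
box, learns the survival probability at each fixed time at root mean square rate
$n^{-\rho}$, $\rho<1/2$. From that method we construct weights which evaluate a
policy at rate $n^{-\gamma}$, where
$\gamma=\min\{\rho/(1-\rho),\,2\rho/(1+2\rho)\}>\rho$. If the failure time has a
bounded density, the exponent is $\min\{\rho/(1-\rho),1/2\}$, and a lower bound
shows that this is the best possible. The threshold for root-$n$ evaluation is
thus $\rho=1/3$. For survival curves with $\nu\ge1$ derivatives in time we also
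find the optimal exponent, and the threshold becomes $\nu/(4\nu-1)$. The upper
bounds carry a logarithm at the boundary values of $\rho$. The weights adapt to
$\rho$ and $\nu$, and the same rates hold for the regret of policy learning.
\end{abstract}

\section{Introduction}

Choosing among treatment rules from an observational survival study requires two
corrections, since both the treatment received and the length of follow-up can
depend on patient characteristics. \citet{leete} correct for treatment with the
balancing weights of \citet{kallus}, and for censoring by imputation from an
estimated conditional survival function. Their main theorem states that if this
estimate converges at rate $r_n$, and the mean outcome lies in a reproducing
kernel Hilbert space (RKHS), then the evaluation error is $O_p(r_n+n^{-1/2})$.
Their regret bound contains the same term $r_n$. For a nonparametric survival
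model, $r_n$ dominates $n^{-1/2}$.

There are two established ways to do better. Doubly robust methods
\citep{zhao,cui,westling,kubota} estimate the censoring distribution as well.
Their bias is a product of errors, so a polynomial gain over $r_n$ requires a
polynomial rate for the censoring model. Balancing methods can avoid that
requirement when the outcome model is small. \citet{hirshberg} obtain efficient
estimators by balancing over a Donsker class, and \citet{pham} do so for censored
data on a fixed finite time grid, given a hazard estimate with error
$o_p(n^{-1/4})$. On the other hand, structure-agnostic lower bounds
\citep{balakrishnan,jin} show that the product of errors is unavoidable when
nothing is known beyond the accuracy of the fitted models. This suggests that a
black box survival model, unaided by a censoring model, cannot beat $r_n$.

In this article we show that it can. The rate of an \emph{algorithm} says more
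than the accuracy of one fitted model, because the functions which a given
algorithm learns at a given rate form a small set. We describe this set by a
countable list, and choose weights one subject at a time so that everything on
the list is balanced against both treatment and censoring. The error is
polynomially smaller than $r_n=n^{-\rho}$ for every $\rho<1/2$, including the
non-Donsker range. For survival curves that are Lipschitz or smoother in time, we
determine the best exponent that any such conversion can achieve.

We do not need the RKHS condition or the leave-one-out condition of
\citet{leete}. In exchange, we require a bounded censoring hazard, use strong
overlap for evaluation as well as learning, and state the rate assumption in mean
square for an uncensored regression experiment. Our lower bound construction
shows that accuracy $r_n$ of a fitted model alone would not permit an
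improvement. When only their form of the rate assumption holds, a version of our
estimator retains their rate.

Several ingredients are borrowed. The error decomposition is the augmented
inverse weighting identity of \citet{rr92}. The rule for choosing weights is a
form of defensive forecasting \citep{vovk}, with the product potential of
\citet{cesa}. The set on which an algorithm attains a rate is its maxiset
\citep{kp}, which we bound by the local Fano argument \citep[see][]{yang}. Coded
lists of functions go back to \citet{bc}. The lower bound correlates the outcome
and coarsening mechanisms, following \citet{ritov} and \citet{robins09}.

Section~\ref{sec:meth} constructs the weights. Section~\ref{sec:theory} gives the
upper and lower bounds, and Section~\ref{sec:ex} works out some examples.
Limitations are discussed in Section~\ref{sec:disc}. The longer proofs are in the
Appendix.

\section{Methods}\label{sec:meth}

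\subsection{Problem Setup and Notation}

Let $X\in\cX\subseteq\mathbb{R}^d$ be a covariate vector with law $P_X$, and let
$A\in[m]$ be the treatment, with propensity $\varphi_a(x)=\P(A=a\mid X=x)$. Time
is scaled so that follow-up ends at $1$. Write $T(a)\in[0,1]$ for the truncated
failure time under treatment $a$, $T=T(A)$, and $C$ for the censoring time. We
observe $n$ independent copies of $(X,A,Y,\Delta)$, where $Y=\min(T,C)$ and
$\Delta=\I(T\le C)$. Given $X=x$ and $A=a$, the survival functions of $T$ and $C$
are $S(t,x,a)$ and $G(t,x,a)$.

\begin{assumption}[Identification]\label{as:id}
$T(a)\perp A\mid X$ for all $a$, and $T\perp C\mid X,A$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
There are known constants $\alpha,\bar\lambda$ and a constant $\kappa>0$ such
that, for all $x$, $a$ and $t<1$,
\[
\varphi_a(x)\ge1/\alpha,\qquad S(t,x,a)\ge\kappa,\qquad
G(t,x,a)=e^{-\int_0^t\lambda(y,x,a)\,dy}\ \text{ with }\ 0\le\lambda\le\bar\lambda .
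\]
\end{assumption}

\noindent Apart from these bounds, $\varphi$ and $\lambda$ are arbitrary
measurable functions. The lower bound on $S$ is also used in the appendix of
\citet{leete}.

A policy $\pi$ assigns treatment $a$ with probability $\pi_a(x)$. With
$\mu_a(x)=\E[T(a)\mid X=x]=\int_0^1S(t,x,a)\,dt$, its sample and population
average effects are
\[
\SAPE(\pi)=\frac1n\sumi\suma\pi_a(X_i)\mu_a(X_i),\qquad
\PAPE(\pi)=\E\,\SAPE(\pi).
\]
We fix a class $\Pi$ of policies, which may consist of a single policy. As usual,
suprema over $\Pi$ and selections from it are assumed measurable. For a function
$s(t,x,a)$ and $k=1,2$, put $\|s\|_k^k=\sum_a\E\int_0^1|s(t,X,a)|^k\,dt$. For
policies, put $\|\pi\|_n^2=n^{-1}\sum_{i,a}\pi_a(X_i)^2$. The symbol $\lesssim$
hides a factor that depends only on $m$ and the constants in the assumptions in
force.

\subsection{Existing Approaches to Right Censoring}

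Any candidate survival curve $s(t,x,a)$ with values in $[0,1]$, monotone or not,
defines an imputation function. Suppressing $(x,a)$, it is
\[
q[s](0)=\int_0^1s(y)\,dy,\qquad
q[s](t)=\min\Big\{1,\ t+\frac{\int_t^1s(y)\,dy}{s(t)}\Big\}\quad(0<t<1),
\]
with $q[s](t)=1$ if $t>0$ and $s(t)=0$. The true function $Q=q[S]$ equals
$\mu_a(x)$ at $t=0$ and $\E[T\mid T>t,X=x,A=a]$ for $0<t<1$.

Imputation replaces a censored $Y_i$ by $q[\widehat S](Y_i,X_i,A_i)$, so the
error of $\widehat S$ enters at first order. Inverse weighting instead multiplies
each uncensored outcome by an estimate of $1/(\varphi G)$. Our weights have the
second form, but they do not attempt to estimate $\varphi$ or $G$.

\subsection{Imbalance with Right Censored Data}

Let $\cF_i$ be generated by $X_1,\dots,X_n$ and $(A_l,Y_l,\Delta_l)_{l\le i}$.
For each subject $i$ and treatment $a$ we will choose an $\cF_{i-1}$-measurable
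number $u_{ia}\in[1,\alpha]$ and function $v_{ia}:[0,1)\to[0,\bar\lambda]$. The
weights and the estimator are
\begin{equation}\label{eq:est}
W_{ia}(t)=u_{ia}\,e^{\int_0^tv_{ia}(y)\,dy},\qquad
\hat\psi(\pi)=\frac1n\sumi\pi_{A_i}(X_i)\,\Delta_iW_{iA_i}(Y_i)\,Y_i .
\end{equation}
The imbalance of a bounded function $g(t,x,a)$ is
$\bar B(g)=n^{-1}\sum_iB_i(g)$, where
\begin{align*}
B_i(g)={}&\suma\{1-u_{ia}\I(A_i=a)\}\,g(0,X_i,a)\\
&+(1-\Delta_i)W_{iA_i}(Y_i)\,g(Y_i,X_i,A_i)-\int_0^{Y_i}g(t,X_i,A_i)\,dW_{iA_i}(t).
\end{align*}
The first line measures imbalance across treatments. The second compares the
weight lost through censoring with the weight added to subjects still at risk.
Define a random measure $M_i$, of mass at most $m+2$, by
\[
M_i(g)=\suma g(0,X_i,a)+(1-\Delta_i)g(Y_i,X_i,A_i)+\int_0^1g(t,X_i,A_i)\,dt,
\]
and let $\|g\|_{M,k}^k=n^{-1}\sum_iM_i(|g|^k)$. Then
\begin{equation}\label{eq:dom}
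|B_i(g)|\le b\,M_i(|g|),\qquad b=\alpha(1+\bar\lambda)e^{\bar\lambda}.
\end{equation}
Below, $\pi g$ denotes the function $\pi_a(x)g(t,x,a)$.

\begin{lem}\label{lem:id}
Under Assumptions \ref{as:id} and \ref{as:pos}, every bounded
$\cF_{i-1}$-measurable $g$ satisfies
\begin{equation}\label{eq:drift}
\E[B_i(g)\mid\cF_{i-1}]=\suma\Big\{(1-u_{ia}\varphi_a)\,g(0)
+\varphi_a\int_0^1g\,W_{ia}SG\,(\lambda-v_{ia})\,dt\Big\},
\end{equation}
with all functions evaluated at $(X_i,a)$. Moreover,
\begin{equation}\label{eq:decomp}
\hat\psi(\pi)-\SAPE(\pi)=-\bar B(\pi Q)+\frac1n\sumi\suma\pi_a(X_i)\,\xi_{ia},
\end{equation}
where the $\xi_{ia}$ are $\cF_i$-martingale differences that do not depend on
$\pi$, and $|\xi_{ia}|\lesssim1$.
\end{lem}

It therefore suffices to balance $\pi Q$. Since $Q$ is unknown, we balance a list
of candidates for it.

\subsection{Sequentially Balanced Policy Evaluation and Learning}

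A \emph{coded list} is a countable list of objects $h$, with repetitions allowed,
together with lengths $L(h)\ge0$ satisfying $\sum_he^{-L(h)}\le1$. Two coded
lists can be merged by adding $\log2$ to every length. The input to our method is
a coded list $\cH$ of functions $\cX\to[0,1]$. Lemma~\ref{lem:code} will extract
such a list from any regression method.

From $\cH$ we form a coded list $\cS$ of candidate survival curves. Choose
integers $K,D\ge1$ and entries $h_{akl}\in\cH$, for $a\in[m]$, $0\le k<K$ and
$0\le l<D$. On $[k/K,(k+1)/K)$, take the polynomial in $t$ of degree less than
$D$ that equals $h_{akl}(x)$ at each node $t_{kl}=(k+l/D)/K$, and clip it to
$[0,1]$. The resulting curve $s(t,x,a)$ is given length
\[
L(s)=\log\{K(K+1)D(D+1)\}+\sum_{a,k,l}L(h_{akl}).
\]
For $j\ge0$, let $\Pi_j\subseteq\Pi$ be a smallest $2^{-j}$-net of $\Pi$ in
$\|\cdot\|_n$, and give its entries length $\log|\Pi_j|+j+1$. The coded list
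$\cG$ consists of the zero function, with length $1$, and the products
$\pi q[s]$ for $\pi\in\Pi_j$, $j\ge0$ and $s\in\cS$, with length $L(\pi)+L(s)+1$.

For each triple $\omega=(g,g',k)$ with $g,g'\in\cG$ and $k\in\{0,1,\dots\}$, set
\[
\ell_\omega=L(g)+L(g')+k+1,\qquad \eta_\omega=2^k\sqrt{\ell_\omega/n}.
\]
Let $f_\omega$ be $\eta_\omega(g-g')$ clipped to $[-c_*,c_*]$, where
$c_*=1/\{2b(m+2)\}$. Note that $\sum_\omega e^{-\ell_\omega}\le1$, and that
$|B_i(f_\omega)|\le1/2$ by \eqref{eq:dom}.

\begin{algorithm}\label{alg}
\emph{Sequentially balanced policy evaluation and learning}

\noindent{\bf Step 1:} For $i=1,\dots,n$ in turn, form the function
\[
F_i=\sum_\omega e^{-\ell_\omega}\Big[\prod_{l<i}\{1+B_l(f_\omega)\}\Big]f_\omega ,
\]
and for each $a$ set
\[
u_{ia}=1+(\alpha-1)\,\I\{F_i(0,X_i,a)>0\},\qquad
v_{ia}(t)=\bar\lambda\,\I\{F_i(t,X_i,a)>0\}.
\]
\noindent{\bf Step 2:} Evaluate each $\pi\in\Pi$ by \eqref{eq:est}.

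\noindent{\bf Step 3:} Return a policy $\hat\pi\in\Pi$ that maximizes $\hat\psi$
to within $1/n$.
\end{algorithm}

The series for $F_i$ converges uniformly. It emphasizes the functions that have
so far received too little weight, and Step~1 raises the next weight where their
combination is positive. One set of weights serves all of $\Pi$, so Step~3 is a
weighted classification problem.

\section{Theory}\label{sec:theory}

We first state the rate assumption. Fix a reference law $P_0$ on $\cX$. For
$f:\cX\to[0,1]$, let $\P_f$ be the experiment that generates independent pairs
$(X,Z)$ with $X\sim P_0$ and $Z\mid X\sim\mathrm{Bernoulli}\{1/4+f(X)/2\}$. When
$f=S(t,\cdot,a)$, the label $Z$ is the uncensored survival indicator at time $t$,
flipped with probability $1/4$. The flipping keeps the noise level away from
zero. A \emph{regression method} is any sequence of estimators $\hat f_N$ of $f$,
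where $\hat f_N$ uses $N$ such pairs.

\begin{assumption}[Convergence rate]\label{as:rate}
For a given regression method and reference law, there are $\rho\in(0,1/2)$ and
$c_0<\infty$ such that $P_X\le c_0P_0$ and
\[
\P_f\big(\|\hat f_N-f\|_{L_2(P_0)}>c_0N^{-\rho}\big)\le1/4
\]
for all $N\ge1$ and all $f=S(t,\cdot,a)$ with $t<1$ and $a\in[m]$.
\end{assumption}

\noindent This is an $O_p(N^{-\rho})$ rate, uniform in $t$, and it takes the
place of Assumption~2 of \citet{leete}. Like theirs, it concerns only the true
$S$, and no model containing $S$ is specified. The constants $\rho$ and $c_0$ may
be unknown. The method need not be able to handle censoring, and no data from
$\P_f$ are required.

\begin{lem}\label{lem:code}
Every regression method and reference law determine a coded list $\cH$ with the
following property. If Assumption~\ref{as:rate} holds and $p=1/\rho-2$, then for
every $t<1$, $a\in[m]$ and $j\ge0$ there is $h\in\cH$ with
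\begin{equation}\label{eq:code}
\E\{h(X)-S(t,X,a)\}^2\lesssim4^{-j},\qquad L(h)\lesssim2^{jp}.
\end{equation}
\end{lem}

\noindent We run Algorithm~\ref{alg} with this list. Assumption~\ref{as:rate} is
used only through \eqref{eq:code}, so the results also hold, with no reference
law, for any list known to satisfy \eqref{eq:code}. Our sharpest rates use one
further condition.

\begin{assumption}[Smoothness in time]\label{as:time}
For some $\nu\ge1$, each curve $t\mapsto S(t,x,a)$ has $\lceil\nu\rceil-1$
derivatives on $[0,1)$, and the last of them is H\"older continuous with exponent
$\nu-\lceil\nu\rceil+1$, uniformly in $(x,a)$.
\end{assumption}

\noindent For $\nu=1$ this says that $T$ has a bounded conditional density on
$(0,1)$. We measure the size of the policy class by Dudley's entropy sum,
\[
\fD_n(\Pi)=\inf_{J\ge0}\Big\{2^{-J}+\sum_{j=0}^J2^{-j}
\sqrt{\frac{1+\E\log|\Pi_j|}{n}}\Big\}.
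\]
This is of order $n^{-1/2}$ for a single policy, and whenever the coordinates of
$\Pi$ form VC-subgraph classes \citep[Theorem 2.6.7]{vw}.

\begin{lem}\label{lem:oracle}
Suppose Assumptions \ref{as:id} and \ref{as:pos} hold, and run
Algorithm~\ref{alg} with any nonrandom coded list $\cS$ of $[0,1]$-valued curves.
Let $S^*$ take values in $[\kappa,1]$, and let $s_0,\dots,s_J\in\cS$ satisfy
$\|s_j-S^*\|_2\le c_12^{-j}$. Then, with a constant that also depends on $c_1$,
\[
\E\sup_{\pi\in\Pi}|\hat\psi(\pi)-\SAPE(\pi)|\lesssim
\fD_n(\Pi)+\|s_J-S\|_1+\sum_{j=0}^J2^{-j}\sqrt{\frac{L(s_j)}{n}} .
\]
\end{lem}

The factor $2^{-j}$ in the sum is the source of the improvement. It lets us use
candidates of length up to order $n$, which are far too complex to be fitted
accurately from $n$ observations.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{as:id}--\ref{as:rate} hold. Then
\[
\E\sup_{\pi\in\Pi}|\hat\psi(\pi)-\SAPE(\pi)|\lesssim\fD_n(\Pi)+\delta_n ,
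\]
where $\delta_n$ is as follows.
\begin{itemize}
\item With no further condition, $\delta_n=n^{-\gamma_0}$, where
\[
\gamma_0=\min\Big\{\frac{\rho}{1-\rho},\ \frac{2\rho}{1+2\rho}\Big\},
\]
with an extra factor $\log(en)$ if $\rho=1/4$.
\item If Assumption~\ref{as:time} also holds, $\delta_n=n^{-\gamma_\nu}$, where
\[
\gamma_\nu=\min\Big\{\frac{\rho}{1-2\rho+\rho/\nu},\ \frac12\Big\},
\]
with an extra factor $\log(en)$ if $\rho=\nu/(4\nu-1)$.
\end{itemize}
In particular, $\Pi=\{\pi\}$ gives $\hat\psi(\pi)-\SAPE(\pi)=O_p(\delta_n)$. Both
exponents are strictly larger than $\rho$.
\end{thm}

\begin{cor}\label{cor:keep}
Suppose only that Assumptions \ref{as:id} and \ref{as:pos} hold, and let
$\Pi=\{\pi\}$.
\begin{itemize}
\item Let $\widehat S$ be a $[0,1]$-valued estimate, fitted on a separate part of
the sample, with $\sup_{t<1}E_{X,A}|\widehat S(t,X,A)-S(t,X,A)|=O_p(r_n)$. If
$\widehat S$ is merged into $\cS$, then
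$\hat\psi(\pi)-\SAPE(\pi)=O_p(r_n+n^{-1/2})$.
\item If $\cH$ is merged with a list of all $[0,1]$-valued step functions that
take rational values on finitely many dyadic boxes and vanish elsewhere, then
$\hat\psi(\pi)-\SAPE(\pi)=o_p(1)$.
\end{itemize}
\end{cor}

\noindent These mergers affect only the constants in Theorem~\ref{thm:main}, so
one estimator has all of the guarantees above.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $K_j$ and $D$, let $s_j\in\cS$ be the curve whose entry $h_{akl}$
approximates $S(t_{kl},\cdot,a)$ as in \eqref{eq:code}. Then
$L(s_j)\lesssim K_j2^{jp}$.

For the second statement take $D=\lceil\nu\rceil$, $K_j=\lceil2^{j/\nu}\rceil$
and $S^*=S$. The Lagrange basis on each interval is bounded by a constant
depending on $D$, and interpolation reproduces polynomials of degree less than
$D$. By Taylor's theorem, interpolating the exact values of $S$ therefore gives
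an error $\lesssim K_j^{-\nu}\le2^{-j}$. Replacing those values by the $h_{akl}$
adds $\lesssim2^{-j}$ in $\|\cdot\|_2$, and clipping cannot increase the error.
With $p'=p+1/\nu$, Lemma~\ref{lem:oracle} bounds the risk by a constant times
\[
\fD_n(\Pi)+2^{-J}+n^{-1/2}\sum_{j=0}^J2^{j(p'/2-1)} .
\]
Take $2^J\asymp n^{1/\max(2,p')}$. The last two terms are of order $n^{-1/2}$ if
$p'<2$, $n^{-1/2}\log(en)$ if $p'=2$, and $n^{-1/p'}$ if $p'>2$, as claimed.

For the first statement, let $S^{K}(t,x,a)=S(\lfloor Kt\rfloor/K,x,a)$. By
monotonicity, $S^K\ge S$ and $\int_0^1(S^K-S)\,dt\le1/K$. Take $D=1$,
$K_j=\min(4^j,2^J)$ and $S^*=S^{2^J}$. If $K_j=2^J$, then $S^{K_j}=S^*$.
Otherwise the grids are nested, so $S^{K_j}\ge S^*\ge S$ and
$\int_0^1(S^{K_j}-S^*)^2\,dt\le1/K_j=4^{-j}$. Hence
$\|s_j-S^*\|_2\lesssim2^{-j}$ for $j\le J$, and $\|s_J-S\|_1\lesssim2^{-J}$.
Lemma~\ref{lem:oracle} gives the bound
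\[
\fD_n(\Pi)+2^{-J}+n^{-1/2}\Big\{\sum_{j\le J/2}2^{jp/2}
+2^{J/2}\sum_{J/2<j\le J}2^{j(p/2-1)}\Big\}.
\]
The expression in braces is $\lesssim2^{Jp/4}$ if $p<2$,
$\lesssim(J+1)2^{J/2}$ if $p=2$, and $\lesssim2^{J(p-1)/2}$ if $p>2$. Take
$2^J\asymp n^{2/(4+p)}=n^{2\rho/(1+2\rho)}$ if $p\le2$, and
$2^J\asymp n^{1/(1+p)}=n^{\rho/(1-\rho)}$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:keep}]
With $J=0$, $S^*=S$ and $c_1=\sqrt m$, Lemma~\ref{lem:oracle} bounds the risk by
a constant times $\|s-S\|_1+\sqrt{\{1+L(s)\}/n}$ for every $s\in\cS$. For the
first statement, condition on $\widehat S$ and take $s=\widehat S$. Since
$\varphi_a\ge1/\alpha$, we have $\|\widehat S-S\|_1=O_p(r_n)$. For the second,
the step functions approximate every $[0,1]$-valued function in $L_1(P_X)$, and
$\|S^K-S\|_1\le m/K$. Thus $\inf_{s\in\cS}\|s-S\|_1=0$.
\end{proof}

We turn to policy learning. The population regret is
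$R_\Pi(\hat\pi)=\sup_{\pi\in\Pi}\PAPE(\pi)-\PAPE(\hat\pi)$, and the sample regret
$\widehat R_\Pi$ is defined in the same way from the $\SAPE$.

\begin{thm}\label{thm:learn}
In each case of Theorem~\ref{thm:main},
$\E\widehat R_\Pi(\hat\pi)+\E R_\Pi(\hat\pi)\lesssim\fD_n(\Pi)+\delta_n$.
\end{thm}

\begin{proof}
We have
$\widehat R_\Pi(\hat\pi)\le2\sup_\pi|\hat\psi(\pi)-\SAPE(\pi)|+1/n$ and
$R_\Pi(\hat\pi)\le\widehat R_\Pi(\hat\pi)+2\sup_\pi|\SAPE(\pi)-\PAPE(\pi)|$.
Since $0\le\mu_a\le1$, symmetrization and chaining along the nets $\Pi_j$ bound
the mean of the last supremum by a constant times $\fD_n(\Pi)$.
\end{proof}

The next result shows that $\gamma_\nu$ cannot be increased. This is so even in a
randomized trial with constant mean outcomes, so adding an RKHS condition on
$\mu_a$ that allows constants would not help.

\begin{thm}\label{thm:lower}
Let $\cX=[0,1]$, let $P_0$ be uniform, let $m=2$, and let
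$\Pi=\{\pi^{(1)},\pi^{(2)}\}$, where $\pi^{(a)}$ always assigns treatment $a$.
There is one regression method for which the following holds for all
$\rho\in(0,1/2)$ and $\nu\ge1$. For each $n$ there is a finite set
$\mathcal P_n$ of distributions satisfying Assumptions
\ref{as:id}--\ref{as:time}, with constants independent of $n$, such that every
estimator $\tilde\psi$ and every learner $\tilde\pi\in\Pi$ satisfy
\[
\max_{P\in\mathcal P_n}P\big\{|\tilde\psi-\SAPE(\pi^{(1)})|\ge cn^{-\gamma_\nu}\big\}\ge\frac14,
\qquad
\max_{P\in\mathcal P_n}P\big\{R_\Pi(\tilde\pi)\ge cn^{-\gamma_\nu}\big\}\ge\frac14,
\]
where $c=c(\rho,\nu)>0$. Under every $P\in\mathcal P_n$ we have $X\sim P_0$ and
$\varphi_a\equiv1/2$, and each $\mu_a$ is constant.
\end{thm}

Since $\gamma_0=\gamma_1$ for $\rho\le1/4$, the first exponent in
Theorem~\ref{thm:main} is also optimal in that range. The proof shows where the
term $\rho/\nu$ comes from. Follow-up can be cut into $K$ windows, with failure
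and censoring depending on a different feature of $X$ in each. Only about $n/K$
observations then carry information on any one of these features.

\section{Examples}\label{sec:ex}

Suppose that the functions $S(t,\cdot,a)$ all lie in a known class whose
$\epsilon$-entropy in the supremum norm is $O(\epsilon^{-p})$. Listing a
$2^{-j}$-net for every $j$ gives \eqref{eq:code} directly, with $\rho=1/(2+p)$.
Table~\ref{tab} shows the resulting exponents for three classes on $[0,1]^d$
with uniformly bounded derivatives. The entropy bounds follow from
\citet[Theorem 2.7.1]{vw}.

\begin{table}[ht]
\centering
\caption{Exponents of the evaluation error. Larger is better.}\label{tab}
\smallskip
\begin{tabular}{lcccc}\hline\hline
Class containing $S(t,\cdot,a)$ & $p$ & $\rho$ & $\gamma_0$ & $\gamma_1$\\ \hline
Lipschitz, $d\ge3$ & $d$ & $1/(d+2)$ & $1/(d+1)$ & $1/(d+1)$\\
Two derivatives, $d\ge5$ & $d/2$ & $2/(d+4)$ & $2/(d+2)$ & $2/(d+2)$\\
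Single index, two derivatives & $1/2$ & $2/5$ & $4/9$ & $1/2$\\ \hline
\end{tabular}
\end{table}

The first two values of $\rho$ are those quoted by \citet{leete} for survival
forests and, up to a logarithm, for the kernel conditional Kaplan--Meier
estimator. In the third row, both the index and the link function may change with
$t$. A method tailored to a particular class may do better than the table.
Theorem~\ref{thm:lower} says that no better exponent follows from $\rho$ and
$\nu$ alone.

\section{Discussion}\label{sec:disc}

The rate at which survival probabilities can be learned is not the limit for
policy evaluation, even when the treatment and censoring mechanisms cannot be
estimated at any uniform rate. For curves that are at least Lipschitz in time,
Theorems \ref{thm:main} and \ref{thm:lower} identify the exponent that replaces
it.

Some questions are left open. Without smoothness in time and for $\rho>1/4$, we
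have only shown that the optimal exponent lies between $\gamma_0$ and $\gamma_1$.
We do not know whether the logarithms at the boundary values are needed. Our
results do not cover weak overlap or unbounded censoring hazards, and our regret
bound uses an entropy sum where \citet{leete} use Rademacher complexity.

The contribution is to statistical rates. Algorithm~\ref{alg} sums over an
infinite list, and the list in Lemma~\ref{lem:code} is not efficiently
constructed, so we do not offer it as a practical procedure. Finding a tractable
version, and one with a normal limit in the root-$n$ regime, would be useful next
steps.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Condition on $\cF_{i-1}$ and $A_i=a$, and drop the subscripts. The function
$V=WG$ is absolutely continuous, with $V(0)=u$ and $V'=(v-\lambda)V$. Extend it
continuously to $t=1$. Censored times have subdensity $SG\lambda$ on $(0,1)$, and
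$\P(Y>t)=S(t)G(t)$ there. Hence
\begin{equation}\label{eq:cens}
\E\Big[(1-\Delta)W(Y)g(Y)-\int_0^Yg\,dW\Big]
=\int_0^1gWSG\,(\lambda-v)\,dt=-\int_0^1gSV'\,dt .
\end{equation}
Averaging over $A_i$ proves \eqref{eq:drift}. Identity \eqref{eq:decomp} holds
with
\[
\xi_{ia}=\I(A_i=a)\Big\{\Delta W(Y)Y+(1-\Delta)W(Y)Q(Y)-\int_0^YQ\,dW-u\mu\Big\},
\]
which is bounded. Given $A_i=a$,
\[
\E[\Delta W(Y)Y]=\E[TV(T)]=u\mu+\int_0^1V'(t)\,\E[T\,\I(T>t)]\,dt
=u\mu+\int_0^1QSV'\,dt .
\]
Adding \eqref{eq:cens} with $g=Q$ shows that $\E[\xi_{ia}\mid\cF_{i-1}]=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
In this proof $\|\cdot\|$ is the norm of $L_2(P_0)$. We build $\cH$ as a tree.
The root is the zero function, at depth $0$, with length $\log2$. For a node $h$
at depth $j-1$ and each $N\ge1$, consider the set
\[
\mathcal M(h,N)=\big\{f:\cX\to[0,1]\ :\ \|f-h\|\le2^{1-j},\quad
\P_f(\|\hat f_N-f\|\le2^{-j-1})\ge3/4\big\}.
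\]
Suppose that $r$ elements of this set are at pairwise distances greater than
$2^{-j}$. The balls of radius $2^{-j-1}$ around them are disjoint, so $\hat f_N$
identifies each element with probability at least $3/4$. Bounding the
Kullback--Leibler divergence by the $\chi^2$ divergence, the divergence of $\P_f$
from $\P_h$ is at most $\frac43\|f-h\|^2$ per observation. Fano's inequality
gives
\[
\tfrac34\log r\le\tfrac43N4^{1-j}+\log2,\qquad\text{and so}\qquad
\log r\le8N4^{-j}+1 .
\]
For each $N$, take a maximal separated subset of $\mathcal M(h,N)$ of this kind.
Make its elements children of $h$, with length
\[
L(h)+8N4^{-j}+1+\log\{2N(N+1)\}.
\]
The sum of $e^{-L}$ over all children of $h$ is at most $e^{-L(h)}/2$, so the
tree is a coded list. It does not depend on $\rho$, $c_0$ or $S$.

Now let $f=S(t,\cdot,a)$ and $N_j=\lceil(c_02^{j+1})^{1/\rho}\rceil$. The root is
within $1$ of $f$. If a node $h_{j-1}$ at depth $j-1$ is within $2^{1-j}$ of $f$,
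then $f\in\mathcal M(h_{j-1},N_j)$ by Assumption~\ref{as:rate}. By maximality,
one of the corresponding children $h_j$ is within $2^{-j}$ of $f$. As $p>0$,
\[
L(h_j)\lesssim1+\sum_{l=1}^j\big(N_l4^{-l}+1+\log N_l\big)\lesssim2^{jp}.
\]
Finally, $P_X\le c_0P_0$ transfers the approximation to $L_2(P_X)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
\emph{Step 1: balance on the list.} Let
\[
\Phi_i=\sum_\omega e^{-\ell_\omega}\prod_{l\le i}\{1+B_l(f_\omega)\}.
\]
Then $\Phi_i>0$ and $\Phi_0\le1$, and by linearity
$\Phi_i-\Phi_{i-1}=B_i(F_i)$. Take $g=F_i$ in \eqref{eq:drift}. Since
$1/\alpha\le\varphi_a\le1$ and $0\le\lambda\le\bar\lambda$, the choices in
Algorithm~\ref{alg} give $(1-u_{ia}\varphi_a)F_i(0)\le0$ and
$F_i(t)\{\lambda(t)-v_{ia}(t)\}\le0$. Thus $\Phi_i$ is a supermartingale and
$\E\Phi_n\le1$. The variable $H=\max(0,\log\Phi_n)$ has $\P(H>y)\le e^{-y}$, so
$\E H^2\le2$.

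Fix $\omega=(g,g',k)$. Keeping one term of $\Phi_n$, and using
$\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
\[
\sumi B_i(f_\omega)\le\ell_\omega+H+\sumi B_i(f_\omega)^2 .
\]
By \eqref{eq:dom} and Cauchy--Schwarz,
$B_i(f_\omega)^2\le b^2(m+2)\eta_\omega^2M_i\{(g-g')^2\}$. Clipping changes a
number $y$ by at most $y^2/c_*$, so
\[
|\eta_\omega B_i(g-g')-B_i(f_\omega)|\le2b^2(m+2)\eta_\omega^2M_i\{(g-g')^2\}.
\]
Writing $\epsilon=\|g-g'\|_{M,2}$, we conclude that
\[
\bar B(g-g')\le3b^2(m+2)\,\eta_\omega\epsilon^2+\frac{\ell_\omega+H}{n\eta_\omega}.
\]
Exchanging $g$ and $g'$ gives the same bound for $-\bar B(g-g')$. These bounds
hold for all $\omega$ simultaneously, so $k$ may be chosen after seeing the data.
Given $j\ge0$, take the largest $k\in\{0,\dots,j\}$ with
$2^k\epsilon\le\sqrt{m+2}$. It exists because $|g-g'|\le1$. Then
$2^k\epsilon^2\lesssim\epsilon$ and $2^{-k}\le2^{-j}+2\epsilon$. Hence, for all
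$g,g'\in\cG$ and $j\ge0$,
\begin{equation}\label{eq:bal}
|\bar B(g-g')|\lesssim\big(\|g-g'\|_{M,2}+2^{-j}\big)\,
\frac{\sqrt{L(g)+L(g')+j+1}+H}{\sqrt n}.
\end{equation}

\emph{Step 2: from curves to imputation functions.} Let $s$ take values in
$[0,1]$ and $s'$ in $[\kappa,1]$. For $0<t<1$,
\[
|q[s]-q[s']|(t)\le\frac2{\kappa^2}\Big\{|s-s'|(t)+\int_0^1|s-s'|(y)\,dy\Big\}.
\]
If $s(t)\ge\kappa/2$, this follows by subtracting the two ratios. Otherwise the
right side is at least $1$. At $t=0$, the difference is at most
$\int_0^1|s-s'|$. The conditional subdensity of censored times is at most
$\bar\lambda$, so
\begin{equation}\label{eq:lip}
\E\|q[s]-q[s']\|_{M,k}^k\lesssim\|s-s'\|_k^k,\qquad k=1,2.
\end{equation}

\emph{Step 3: chaining.} Fix $J'\ge0$ and let $J''=\max(J,J')$. For $\pi\in\Pi$,
let $\pi^j\in\Pi_j$ be within $2^{-j}$ of $\pi$. Put $q_j=q[s_{j\wedge J}]$ and
$g_j=\pi^{j\wedge J'}q_j$ for $0\le j\le J''$, and $g_{-1}=q_{-1}=0$. Policies and
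imputation functions take values in $[0,1]$, and
$\|\pi-\pi'\|_{M,2}\le\sqrt3\|\pi-\pi'\|_n$. Therefore
\[
\|g_j-g_{j-1}\|_{M,2}\lesssim2^{-j}+\|q_j-q_{j-1}\|_{M,2}.
\]
The right side does not depend on $\pi$. Its second moment is $\lesssim4^{-j}$,
by boundedness for $j=0$ and by \eqref{eq:lip} with $s'=S^*$ for $j\ge1$. The
lengths $L(g_j)$ do not depend on $\pi$ either. Apply \eqref{eq:bal} to each
increment, take the supremum over $\pi$, and use Cauchy--Schwarz:
\begin{align*}
\E\sup_\pi|\bar B(g_{J''})|
&\lesssim\sum_{j=0}^{J''}2^{-j}\sqrt{\frac{j+1+\E L(g_j)+\E L(g_{j-1})}{n}}\\
&\lesssim\sum_{j=0}^{J'}2^{-j}\sqrt{\frac{1+\E\log|\Pi_j|}{n}}
+\sum_{j=0}^{J}2^{-j}\sqrt{\frac{L(s_j)}{n}} .
\end{align*}
For the remainder, \eqref{eq:dom} and \eqref{eq:lip} with $s'=S$ give
\[
\E\sup_\pi|\bar B(\pi Q-g_{J''})|\lesssim2^{-J'}+\|s_J-S\|_1 .
\]

It remains to bound the second term of \eqref{eq:decomp}, which we call
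$\Xi(\pi)$. Given the covariates, the Azuma--Hoeffding inequality shows that
$\Xi(\pi)-\Xi(\pi')$ is sub-Gaussian with scale
$\lesssim\|\pi-\pi'\|_n/\sqrt n$, and that $\Xi(\pi)$ is sub-Gaussian with scale
$\lesssim1/\sqrt n$. Also $|\Xi(\pi)-\Xi(\pi^{J'})|\lesssim2^{-J'}$. The maximal
inequality for finitely many sub-Gaussian variables, applied along
$\pi^0,\dots,\pi^{J'}$, yields
\[
\E\sup_\pi|\Xi(\pi)|\lesssim2^{-J'}+\sum_{j=0}^{J'}2^{-j}\sqrt{\frac{1+\E\log|\Pi_j|}{n}} .
\]
Add the three bounds and take the infimum over $J'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: reduction.} Let $X$ be uniform and let $A$ be an independent fair
coin. We construct a null law with $\mu_1\equiv\mu^{(0)}=1-e^{-1}$, and finitely
many alternatives with a common constant mean $\mu_1\equiv\mu^{(1)}>\mu^{(0)}$.
The $n$-sample null law will be within total variation $1/2$ of a mixture of the
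$n$-sample alternatives. Under all of these laws, arm~2 is uncensored and has the
same truncated exponential law, whose rate in $(0,1)$ is chosen to make
$\mu_2=(\mu^{(0)}+\mu^{(1)})/2$. Any test of the null against the alternatives
errs with probability at least $1/4$ under one of the laws. An estimator with
error below $(\mu^{(1)}-\mu^{(0)})/2$ yields a correct test, and so does a
learner that picks the better arm. It thus suffices to obtain
$\mu^{(1)}-\mu^{(0)}\gtrsim n^{-\gamma_\nu}$ and to verify the assumptions.

If $\gamma_\nu=1/2$, let arm~1 be uncensored and exponential, with rate $1$ under
the null and rate $1-n^{-1/2}/4$ under the alternative. The Kullback--Leibler
divergence of the samples is at most $1/16$, so Pinsker's inequality gives the
total variation bound. The means differ by order $n^{-1/2}$. Steps 2--4 treat
the remaining case, $\gamma_\nu=\nu/(1+\nu p)$.

\emph{Step 2: the alternatives.} Under the null, both hazards in arm~1 equal $1$.
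Fix a nonzero $C^\infty$ function $\zeta\ge0$, compactly supported in $(0,1/2)$,
with $|\zeta|,|\zeta'|,|\zeta''|\le1/8$. For $\theta\in[0,1]$, let $\zeta_\theta$
be the $1$-periodic function equal to $\theta\zeta(y)-(1-\theta)\zeta(y-1/2)$ on
$[0,1]$. For an even integer $K$, define
\[
J(t)=K^{-\nu}\zeta_\theta(Kt),\quad z(t)=J'(t),\quad
w(t)=K^{-1}\zeta_\theta'(Kt),\quad U(t)=\int_0^tw(y)z(y)\,dy .
\]
Then $|z|,|w|,|w'|\le1/8$, and $wz=K^{-\nu}\zeta'_\theta(Kt)^2\ge0$.

Let $R_k(x)\in\{-1,1\}$ encode the $k$th binary digit of $x$. These functions are
orthonormal and have mean zero. Let $N_*=\lceil4Ke^{n/K}\rceil$. For
$\mathbf k\in[N_*]^K$, put $\sigma(t,x)=R_{k_l}(x)$ when $t$ lies in the $l$th
window $[(l-1)/K,l/K)$. The alternative $P_{\mathbf k}$ has, for $t<1$,
\[
S(t,x,1)=e^{-t+U(t)-\sigma J(t)},\qquad
S(t,x,1)\,G(t,x,1)=e^{-2t}\{1+\sigma w(t)\}.
\]
Both functions are smooth in $t$ and equal $1$ at $t=0$, because $J$ and $w$
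vanish near the ends of each window. The failure and censoring hazards are
\[
\lambda_T=1-wz+\sigma z,\qquad \lambda=2-\lambda_T-\frac{\sigma w'}{1+\sigma w}.
\]
Both lie in $[1/2,3/2]$, so the laws are well defined and satisfy
Assumptions \ref{as:id} and \ref{as:pos}. The $r$th derivative of $\sigma J$ is
$O(K^{r-\nu})$, and for $r\ge1$ that of $U$ is $O(K^{r-1-\nu})$. Using these
bounds for $r\le\lceil\nu\rceil$, and interpolating between the last two orders,
shows that both functions have bounded H\"older norm of order $\nu$. Hence
Assumption~\ref{as:time} holds uniformly in $K$, $\theta$ and $\mathbf k$.

\emph{Step 3: separation.} Under $P_{\mathbf k}$,
\[
\mu_1(x)=\int_0^1e^{-t+U(t)}\{\cosh J(t)-\sigma(t,x)\sinh J(t)\}\,dt .
\]
Since $U(t+1/K)=U(t)+U(1/K)$, the integral of $e^{-t+U}\sinh J$ over any window
is a positive multiple of its integral over the first window. The latter is
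continuous in $\theta$, negative at $\theta=0$ and positive at $\theta=1$. Choose
$\theta$ to make it zero. Then $\mu_1$ equals a constant $\mu^{(1)}$ that does
not depend on $x$ or $\mathbf k$. Because $K$ is even and
$\theta^2+(1-\theta)^2\ge1/2$,
\[
\mu^{(1)}-\mu^{(0)}\ge e^{-1}\int_0^1U(t)\,dt\ge\frac{U(1/2)}{2e}
\ge\frac{K^{-\nu}}{8e}\int_0^{1/2}\zeta'(y)^2\,dy .
\]
Let $K$ be the smallest even integer with $K\ge n^{1/(1+\nu p)}$. The separation
is then at least a constant times $n^{-\gamma_\nu}$.

\emph{Step 4: indistinguishability.} Under the null, failures and censorings in
arm~1 each have subdensity $e^{-2t}$ on $[0,1)$. Under $P_{\mathbf k}$, the
identity $\sigma^2=1$ gives the failure subdensity
\[
\lambda_Te^{-2t}(1+\sigma w)=e^{-2t}(1+\sigma\phi_1),\qquad \phi_1=w+z(1-w^2).
\]
Subtracting this from $-\partial_t(SG)$ gives the censoring subdensity
$e^{-2t}(1+\sigma\phi_0)$, where $\phi_0=2w-w'-\phi_1$. Note that
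$|\phi_0|,|\phi_1|\le1$. In arm~1 the event $Y=1$ has conditional probability
$e^{-2}$ under every law. The likelihood ratio of one observation is therefore
\[
\Lambda_{\mathbf k}=1+\I(A=1,Y<1)\,\sigma(Y,X)\,\phi_\Delta(Y).
\]
Under the null, $X$ is independent of $(A,Y,\Delta)$, and the probability that
$A=1$ and $Y$ falls in a given window is at most $1/K$. By orthonormality, the
null mean of $\Lambda_{\mathbf k}\Lambda_{\mathbf k'}$ is at most
$1+K^{-1}\#\{l:k_l=k_l'\}$. Taking $\mathbf k,\mathbf k'$ independent and
uniform, the $\chi^2$ divergence of the uniform mixture of the
$P_{\mathbf k}^{\,n}$ from the null satisfies
\[
1+\chi^2\le\E\exp\Big(\frac nK\,\#\{l:k_l=k_l'\}\Big)
\le\Big(1+\frac{e^{n/K}}{N_*}\Big)^K\le e^{1/4}.
\]
The total variation distance is at most $\sqrt{\chi^2}/2<1/2$.

\emph{Step 5: the regression method.} For integers $k,r\ge1$, list the functions
\[
h=y_+\I(R_k=1)+y_-\I(R_k=-1),\qquad y_\pm\in\{0,1/r,\dots,1\},
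\]
with length $L(h)=\log\{k(k+1)r(r+1)^3\}$. This is a coded list, and it does not
depend on $n$, $\rho$ or $\nu$. We check \eqref{eq:code} with $r=2^j$. Survival
probabilities that are constant in $x$ are approximated with $k=1$ and
$L(h)\lesssim j+1\lesssim2^{jp}$. Under $P_{\mathbf k}$, the function
$S(t,\cdot,1)$ depends on a single $R_k$ with $k\le N_*$, and it is within
$K^{-\nu}$ of a constant. If $2^{-j}\ge K^{-\nu}$, approximate that constant.
Otherwise use the correct $k$. Since $n/K\le K^{\nu p}\le2^{jp}$, the length is
\[
L(h)\lesssim n/K+\log K+j+1\lesssim2^{jp}.
\]

We now use the risk bound of \citet{barron}. For responses and candidate
functions in $[0,1]$, least squares over a coded list, with penalty $c'L(h)/N$
for a large enough absolute constant $c'$, has mean squared $L_2$ error at most a
constant times
\[
\inf_h\big\{\text{squared $L_2$ error of $h$}+(L(h)+1)/N\big\}.
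\]
Apply this to the functions $1/4+h/2$ in the experiment $\P_f$, with
$f=S(t,\cdot,a)$. By \eqref{eq:code}, the mean squared error is
$\lesssim\inf_j(4^{-j}+2^{jp}/N)\lesssim N^{-2\rho}$, uniformly in $n$, $t$ and
$a$. Markov's inequality gives Assumption~\ref{as:rate}.
\end{proof}

\noindent\emph{Remark.} Steps 2--4 are valid for every even $K$. Taking $\nu=1$
and $K\asymp1/r_n$ gives laws with constant mean outcomes, whose survival
functions are all uniformly within $O(r_n)$ of $e^{-t}$, and over which no
estimator has worst-case error $o(r_n)$. Thus having a fitted survival model with
error $r_n$ does not by itself allow a uniform improvement on the rate of
\citet{leete}.

\end{document}
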